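\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage[margin=1.3in]{geometry}
\usepackage{hyperref}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bmeta}{\bm{\eta}}
\newcommand{\bmphi}{\bm{\phi}}
\newcommand{\bmpsi}{\bm{\psi}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\allowdisplaybreaks[4]

\title[Differentiable Representation of Anti-Symmetric Functions]{Exact Representation of Totally Anti-Symmetric Functions with Polynomially Many $C^k$ Basis Functions}
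\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that an exact representation of anti-symmetric functions can be differentiable and of polynomial size at the same time. For every $k\geq1$ we construct $(nd)^{O(k)}$ symmetric and anti-symmetric $C^{k,1}$ functions of $n$ particles in $\bR^d$ such that every smooth anti-symmetric function is a smooth function of them, and every anti-symmetric polynomial is a polynomial in them. With smooth basis functions, at least $d^{\lfloor n/2\rfloor}$ would be needed. For finitely differentiable targets, the number of derivatives drops by the factor $k+1$, which is independent of $n$ and optimal. The construction works for every finite orthogonal group, with a bound that does not involve the order of the group.
\end{abstract}

\maketitle

\section{Introduction}

Let $d\geq1$ and $n\geq2$. A permutation $\sigma\in S_n$ acts on a configuration $\bfx=(\bfx_1,\dots,\bfx_n)\in(\bR^d)^n$ by reordering the particles, and we write $(-1)^\sigma$ for its sign. A function $f:(\bR^d)^n\to\bR$ is called (totally) symmetric, respectively (totally) anti-symmetric, when
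\begin{equation*}
f(\sigma\bfx)=f(\bfx),\qquad\text{respectively}\qquad f(\sigma\bfx)=(-1)^\sigma f(\bfx),\qquad\forall~\sigma\in S_n.
\end{equation*}

Fermionic wavefunctions are anti-symmetric, and variational methods for the many-body Schr\"odinger equation need an ansatz with this property built in. Three things are asked of such an ansatz. It should represent every target, its size should be polynomial in $n$ and $d$, and it should be twice differentiable, since the Hamiltonian is applied to it. The neural network wavefunctions used in practice are sums of backflow determinants \cite{hermann,pfau}. For these, Huang, Landsberg, and Lu \cite{HLL} proved that exponentially many terms are needed in the polynomial category, while the representation by one determinant in \cite{hutter} has discontinuous entries when $d>1$.

Chen and Lu \cite{CL} met the first two requirements with a different ansatz, $f=g\circ\bmeta$, where $\bmeta$ is a fixed list of polynomially many anti-symmetric basis functions and $g$ is odd. They proved that $g$ is continuous whenever $f$ is, and showed by examples that Lipschitz continuity and continuous differentiability can be lost where particles collide. The same happens for symmetric functions \cite{CCL}. Later work has not reached differentiability. Ye et al.\ \cite{ye} represent every continuous $f$ with $dn+1$ anti-symmetric factors, which are discontinuous at collisions. Dym, Lu, and Mizrachi \cite{DLM} construct a bi-Lipschitz embedding of dimension $2nd+1$, so that a Lipschitz $f$ has a Lipschitz outer function, but their basis functions are only piecewise linear. The results of Fu \cite{fu} and of Carleo and Rossi \cite{CR} use smooth factors and concern approximation, in the uniform norm and in $H^1$ and $H^2$ respectively.

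Classical invariant theory meets the first and third requirements. By the theorems of Glaeser \cite{glaeser} and Schwarz \cite{schwarz}, a smooth invariant function is a smooth function of the generators of the invariant polynomials. For anti-symmetric functions with $d\geq2$, however, there are exponentially many generators. Moreover, for finitely differentiable targets the number of derivatives is divided by the largest degree of a generator \cite{barbancon,rumberger}, which grows with $n$.

In this work we meet all three requirements. For each $k$ we construct polynomially many symmetric and anti-symmetric basis functions of class $C^{k,1}$, computable in polynomial time, such that every smooth anti-symmetric function is exactly a smooth function of them. The outer function is linear in the anti-symmetric basis functions, whose number is linear in $n$, and it is a polynomial when the target is. In particular, the anti-symmetric polynomials lie in an algebra generated by polynomially many $C^k$ functions. A target with $(k+1)r+O(k)$ derivatives has an outer function of class $C^r$, whatever $n$ and $d$ are. We also prove that the main features of this result are forced: the basis functions cannot be $C^\infty$ when $d\geq2$, their number must grow exponentially with $k$, the factor $k+1$ cannot be lowered, and symmetric basis functions cannot be left out.

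\section{Results}

\subsection{Representation theorem with differentiable basis functions}\label{sec:rep}

We write $C^{k,1}$ for the class of $C^k$ functions whose derivatives of order $k$ are locally Lipschitz, and $\|f\|_{C^s}=\max_{|\alpha|\leq s}\sup|\partial^\alpha f|$. Throughout, $\theta:\bR\to[0,1]$ is a fixed smooth function that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.

\begin{theorem}\label{thm:main}
Given $d\geq1$, $n\geq2$, and $k\geq1$, there are anti-symmetric functions $\bmphi=(\phi_1,\dots,\phi_p)$ and symmetric functions $\bmpsi=(\psi_1,\dots,\psi_q)$ of class $C^{k,1}$ on $(\bR^d)^n$, with
\begin{equation*}
p\leq n(11d)^{3k+3}\qquad\text{and}\qquad p+q\leq(2nd)^{6k+9},
\end{equation*}
such that an anti-symmetric function $f$ can be written as
\begin{equation}\label{eq:rep}
f(\bfx)=\sum_{a=1}^p\phi_a(\bfx)\,h_a(\bmpsi(\bfx))
\end{equation}
in each of the following cases.
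\begin{itemize}
\item[(i)] If $f$ is a polynomial, then \eqref{eq:rep} holds everywhere with polynomials $h_a$.
\item[(ii)] If $f$ is $C^\infty$, then \eqref{eq:rep} holds everywhere with $h_a\in C^\infty(\bR^q)$.
\item[(iii)] Let $r\geq1$, let $s=(k+1)(r+3)+1$, and let $K$ be a compact set of configurations. If $f$ is $C^s$ and $\|f\|_{C^s}<\infty$, then \eqref{eq:rep} holds on $K$ with $h_a\in C^r(\bR^q)$. The $h_a$ depend linearly on $f$, and $\|h_a\|_{C^r}\leq C\|f\|_{C^s}$ with $C$ independent of $f$.
\end{itemize}
Moreover, $(\bmphi,\bmpsi)$ can be evaluated at any point with $(nd)^{O(k)}$ operations.
\end{theorem}

Here an operation is an arithmetic operation, a comparison, a square root, or an evaluation of $\theta$ on real numbers, and polynomially many real constants depending only on $n$ and $d$ are fixed in advance.

With $k=2$, the right-hand side of \eqref{eq:rep} is anti-symmetric and has a locally Lipschitz Laplacian for every choice of smooth $h_a$. The $h_a$ obey no symmetry constraint, so they can be modeled by ordinary neural networks. As in \cite{CL}, efficiency refers to the basis functions. We make no claim about the cost of approximating the $h_a$, and we do not track how the constant $C$ depends on $n$ and $d$.

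Most of the proof does not use the structure of $S_n$. Let $V=\bR^D$, let $G\subset O(D)$ be a finite group, and let $\chi:G\to\{\pm1\}$ be a homomorphism. We call $f:V\to\bR$ \emph{equivariant} if $f(\sigma x)=\chi(\sigma)f(x)$ for all $\sigma\in G$, and \emph{invariant} if $f(\sigma x)=f(x)$ for all $\sigma\in G$.

\begin{theorem}\label{thm:group}
For every $G$, $\chi$, and $k\geq1$, there are equivariant functions $\phi_1,\dots,\phi_p$ and invariant functions $\psi_1,\dots,\psi_q$ of class $C^{k,1}$ on $V$, with $p+q\leq(2D)^{6k+9}$, such that statements (i)--(iii) of Theorem~\ref{thm:main} hold for equivariant $f$.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:group} covers symmetric functions, electrons with spin, and functions of weighted graphs that are invariant under relabeling. For symmetric functions it replaces the $\binom{n+d}{d}$ power sums of \cite{CCL} by a list whose length is polynomial in both $n$ and $d$.
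\end{remark}

We may assume that $G$ is nontrivial. The idea of the proof is the following. Sorting the particles turns their coordinates into symmetric functions, which fail to be differentiable at collisions. Multiplying by a power of the distance to the collisions restores differentiability, but a smooth outer function cannot divide this weight out again. We therefore split the sorted coordinates into pieces, one for each length scale of the configuration, such that a piece of size $\rho$ varies only on the scale $\rho$. A product of $k+1$ pieces from finer scales is then small enough to supply the weight needed by the next $k+1$ pieces, and the weights cancel in a telescoping product.

To make this precise, let $X_1\subset\dots\subset X_J$, with $1\leq J\leq D$, be nonempty, closed, nowhere dense, $G$-invariant subsets of $V$, and set $\rho_j=\dist(\cdot,X_j)$. For $\nu\in\bR$, let $\cS_j^\nu$ be the class of smooth functions $F$ on $V\setminus X_j$ such that, for every multi-index $\alpha$,
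\begin{equation*}
|\partial^\alpha F|\lesssim\rho_j^{\nu-|\alpha|}\quad\text{on bounded sets}.
\end{equation*}
A vector-valued map belongs to $\cS_j^\nu$ if its components do. The Leibniz rule and $\rho_1\geq\dots\geq\rho_J$ give
\begin{equation}\label{eq:rules}
\cS_j^\nu\cdot\cS_j^{\nu'}\subset\cS_j^{\nu+\nu'},\qquad \cS_j^\nu\subset\cS_j^{\nu'}\ \ (\nu\geq\nu'),\qquad \cS_i^\nu\subset\cS_j^\nu\ \ (i\leq j,\ \nu\leq0).
\end{equation}
By the chain rule, a smooth function of elements of $\cS_j^0$ is in $\cS_j^0$, and $F^\nu\in\cS_j^\nu$ if $F\in\cS_j^1$ and $F\gtrsim\rho_j$. These estimates are pointwise. Hence, in a product with a cutoff, the other factors need to satisfy them only on the support of the cutoff. A linear function satisfies the estimates of $\cS_j^1$ wherever it is $O(\rho_j)$.

\begin{lemma}\label{lem:extend}
If $F\in\cS_j^{k+1}$, then its extension by zero to $V$ is of class $C^{k,1}$.
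\end{lemma}

\begin{proof}
For $|\alpha|\leq k$ we have $\partial^\alpha F=O(\rho_j)$, so its extension by zero is continuous. For $|\alpha|<k$ we have $\partial^\alpha F=O(\rho_j^2)$, so its extension is differentiable on $X_j$ with zero gradient. Thus $F\in C^k$. Let $|\alpha|=k$. If a segment $[x,x']$ avoids $X_j$, the mean value theorem gives $|\partial^\alpha F(x)-\partial^\alpha F(x')|\lesssim|x-x'|$. If it meets $X_j$, both values are $O(|x-x'|)$.
\end{proof}

We always extend such functions by zero. We now state the decomposition from which the basis functions are built. From here on, $m=3k+3$.

\begin{assumption}\label{asp}
There are sets $X_1,\dots,X_J$ as above and the following data.
\begin{itemize}
\item[(i)] Invariant functions $\lambda_j\in\cS_j^1$ with $\lambda_j\asymp\rho_j$ and $\lambda_1\geq\dots\geq\lambda_J$, an invariant linear map $t_0:V\to\bR^D$, and equivariant functions $\phi_1,\dots,\phi_p\in C^{k,1}(V)$.
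\item[(ii)] A finite set of \emph{terms} $\omega$. Each term has an index $a(\omega)\leq p$, a level $j=j(\omega)\in\{0,\dots,J\}$, an invariant function $b_\omega\in\cS_j^{2k+2}$, and a list of invariant maps $t_{\omega,i}\in\cS_i^1$, $1\leq i\leq j$, with values in $\bR^{2D}$. When $j=0$, we take $b_\omega=1$ and the list is empty.
\item[(iii)] Linear operators $Q_\omega$ that map smooth functions to smooth functions and polynomials to polynomials, with $\sup|\partial^\alpha Q_\omega f|\leq C_\alpha\|f\|_{C^{m+|\alpha|}}$ for all $\alpha$, such that every smooth equivariant $f$ satisfies
\begin{equation}\label{eq:decomp}
f=\sum_\omega\phi_{a(\omega)}\,b_\omega\cdot(Q_\omega f)(t_0,t_{\omega,1},\dots,t_{\omega,j(\omega)})\quad\text{on }V\setminus X_J.
\end{equation}
\end{itemize}
\end{assumption}

Assumption~\ref{asp} is verified for all $G$ and $\chi$ in Section~\ref{sec:valid}. Given these data, set $R_0=1$ and $R_i=\lambda_i^{k+1}$. We call the components of $t_{\omega,i}$ the \emph{letters} of level $i$ of the term $\omega$. A \emph{word} is a function
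\begin{equation}\label{eq:word}
z_1z_2\cdots z_l\,\frac{R_i}{R_{i'}},
\end{equation}
where $z_1,\dots,z_l$ are letters of one term, with levels $i=i_1\geq\dots\geq i_l$, and where either $l=k+1$ and $1\leq i'\leq i_l$, or $1\leq l\leq k+1$ and $i'=0$. The invariant basis functions are
\begin{equation}\label{eq:psi}
t_0,\qquad R_i\ (1\leq i\leq J),\qquad b_\omega/R_i\ (0\leq i\leq j(\omega)),\qquad e_{\omega,i}=\lambda_i^k\,t_{\omega,i},\qquad\text{all words}.
\end{equation}
They are of class $C^{k,1}$ by Lemma~\ref{lem:extend}. Indeed, \eqref{eq:rules} gives $R_i,e_{\omega,i}\in\cS_i^{k+1}$, and $b_\omega/R_i\in\cS_{j(\omega)}^{k+1}$ when $j(\omega)\geq1$. A word of the first kind is $R_i$ times the product of the quotients $z_1/\lambda_{i'},\dots,z_{k+1}/\lambda_{i'}$, each of which lies in $\cS_i^0$. A word of the second kind is $R_i$ times a product of letters, each of which lies in $\cS_i^0$. So the word \eqref{eq:word} lies in $\cS_i^{k+1}$.

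We need two lemmas. In both we fix a term $\omega$ of level $j$ and drop $\omega$ from the notation. For a monomial $t^\mu$ in its letters, $i(\mu)$ denotes the largest level that occurs, with $i(0)=0$.

\begin{lemma}\label{lem:monomial}
On $V\setminus X_J$ we have $t^\mu=M_\mu/R_{i(\mu)}$, where $M_\mu$ is a product of $\lceil|\mu|/(k+1)\rceil$ words. If all letters in $t^\mu$ have level at least $i\geq1$, then each of these words is $O(R_i)$ on bounded sets.
\end{lemma}

\begin{proof}
List the letters of $t^\mu$, with multiplicity, in order of nonincreasing level. Cut the list into consecutive groups of $k+1$ letters, the last group being possibly shorter. Let $i_1\geq\dots\geq i_N$ be the levels of the first letters of the groups, and set $i_{N+1}=0$. The product of the letters in group $l$, multiplied by $R_{i_l}/R_{i_{l+1}}$, is a word of size $O(R_{i_l})$. The product of these $N$ words is $t^\mu R_{i_1}$.
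\end{proof}

\begin{lemma}\label{lem:lift}
Let $K\subset V$ be compact, $r\geq1$, $S=(k+1)(r+1)$, and $0<\delta\leq1$. Let $Q$ be smooth, with $|\partial^\alpha Q|\leq\delta^{-|\alpha|}$ for $|\alpha|\leq S+r$. Then there are $H_0,\dots,H_j\in C^r(\bR^q)$, depending linearly on $Q$, such that
\begin{equation*}
Q(t_0,t_1,\dots,t_j)=\sum_{i=0}^j\frac{H_i(\bmpsi)}{R_i}\quad\text{on }K\setminus X_J,\qquad \|H_i\|_{C^r}\lesssim\delta^{-(k+1)r}.
\end{equation*}
The implied constant is independent of $\delta$ and $Q$.
\end{lemma}

\begin{proof}
We expand $Q$ in the variables whose scale is below $\delta$, and recover the other variables from the basis functions by division. Let $Q^{[i]}$ be the Taylor polynomial of $Q$ of degree $S-1$ in the variables $t_{i+1},\dots,t_j$ at zero, so that $Q^{[j]}=Q$. Put $\Delta=\delta^{k+1}$, $\theta_0=0$, $\theta_{j+1}=1$, and $\theta_i=\theta(R_i/\Delta)$ for $1\leq i\leq j$. Summation by parts gives
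\begin{equation*}
Q=\sum_{i=1}^j\theta_i\,(Q^{[i]}-Q^{[i-1]})+\sum_{i=0}^j(\theta_{i+1}-\theta_i)\,Q^{[i]}.
\end{equation*}
Apply Taylor's formula with integral remainder, in the variable $t_i$, to the coefficients of $Q^{[i]}-Q^{[i-1]}$. Then $Q$ becomes a sum of a fixed number of expressions
\begin{equation}\label{eq:piece}
\vartheta\cdot t^\mu A(t_0,\dots,t_i),\qquad\text{with}\quad|\partial^\alpha A|\lesssim\delta^{-|\mu|-|\alpha|}\quad(|\alpha|\leq r),
\end{equation}
which are of two types:
\begin{itemize}
\item[(I)] $\vartheta=\theta_i$, $i\geq1$, $|\mu|=S$, and all letters in $t^\mu$ have level at least $i$.
\item[(II)] $\vartheta=\theta_{i+1}-\theta_i$, $|\mu|<S$, and all letters in $t^\mu$ have level at least $i+1$.
\end{itemize}
Set $\Lambda=R_i$ for type (I) and $\Lambda=\Delta$ for type (II). At the points of $K\setminus X_J$ where $\vartheta\neq0$, we have
\begin{equation}\label{eq:region}
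\Lambda\leq2\Delta,\qquad R_l\geq\Lambda\ \text{ and }\ |e_l|\leq CR_l\quad(1\leq l\leq i),\qquad |w|\leq C\Lambda
\end{equation}
for each word $w$ in $M_\mu$, with $C$ independent of $\delta$. For type (I), this follows from $R_i\leq2\Delta$ and Lemma~\ref{lem:monomial}. For type (II), the monotonicity of the $R_l$ shows that $\vartheta\neq0$ forces $R_i\geq\Delta$ when $i\geq1$, and $R_{i+1}\leq2\Delta$ when $i<j$. So Lemma~\ref{lem:monomial} applies again.

Now regard $t_0$, the $R_l$, the $e_l$, and the words as independent coordinates on $\bR^q$. Where $R_1,\dots,R_i>0$, define $\hat t_l=R_l^{-k/(k+1)}e_l$ for $1\leq l\leq i$, and
\begin{equation*}
H=\vartheta\,M_\mu\,A(t_0,\hat t_1,\dots,\hat t_i)\,\prod_{l=1}^i\theta\Big(\frac{\Lambda}{R_l}\Big)\theta\Big(\frac{|e_l|^2}{C^2R_l^2}\Big)\prod_{w\text{ in }M_\mu}\theta\Big(\frac{w^2}{C^2\Lambda^2}\Big).
\end{equation*}
Set $H=0$ elsewhere. Since $\hat t_l\circ\bmpsi=t_l$, it follows from \eqref{eq:region} and Lemma~\ref{lem:monomial} that $H(\bmpsi)/R_{i(\mu)}$ equals \eqref{eq:piece} on $K\setminus X_J$.

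The function $H$ is smooth on $\{\Lambda>0\}$, and on its support there \eqref{eq:region} holds up to factors of $2$. On this set, the derivatives of order $\alpha$ of $\vartheta$ and of the other cutoffs are $O(\Lambda^{-|\alpha|})$. The monomial $M_\mu$ has degree at least $|\mu|/(k+1)$ in variables of size $O(\Lambda)$, so $|\partial^\alpha M_\mu|\lesssim\Lambda^{|\mu|/(k+1)-|\alpha|}$. For $|\alpha|\geq1$ we have
\begin{equation*}
|\partial^\alpha\hat t_l|\lesssim R_l^{1/(k+1)-|\alpha|}\lesssim\Lambda^{1/(k+1)-|\alpha|}\lesssim\delta\Lambda^{-|\alpha|},
\end{equation*}
and the last bound also holds for $t_0$, because $\Lambda\leq2\delta$. The chain rule and the Leibniz rule give
\begin{equation*}
|\partial^\alpha H|\lesssim\delta^{-|\mu|}\Lambda^{|\mu|/(k+1)-|\alpha|},\qquad|\alpha|\leq r.
\end{equation*}
For type (II), the right-hand side is $\Delta^{-|\alpha|}$. For type (I), it is $\Delta^{-r-1}R_i^{r+1-|\alpha|}\lesssim\Delta^{-|\alpha|}$, and the argument of Lemma~\ref{lem:extend} shows that $H$ is $C^r$ across $\{R_i=0\}$. Collecting the functions $H$ according to the value of $i(\mu)$ completes the proof.
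\end{proof}

We also use the theorem of Schwarz \cite{schwarz}: if a compact Lie group acts orthogonally on $V$ and the components of a polynomial map $P$ generate its algebra of invariant polynomials, then every smooth invariant function on $V$ is of the form $H\circ P$ with $H$ smooth.

\begin{proof}[Proof of Theorem~\ref{thm:group}]
By Proposition~\ref{prop:valid} below, Assumption~\ref{asp} holds with $p\leq(2D)^{m+1}$, with at most $2D^3(2D)^{2m-1}$ terms, and with at most $D^3$ different nonempty lists $(t_{\omega,i})_i$. There are therefore at most $\frac14(2D)^{2m+3}$ functions $b_\omega/R_i$. Each list has at most $2D^2$ letters, so it contributes at most $2D^2+(2D^2+1)^{k+1}(D+1)\leq2(2D)^{2k+3}$ further functions to \eqref{eq:psi}. Hence the $\phi_a$ and the functions \eqref{eq:psi} number at most $\frac12(2D)^{6k+9}$ in total.

We carry out the construction twice, for $\chi$ and for the trivial homomorphism. Let $\bmphi$ consist of the $\phi_a$ for $\chi$, and let $\bmpsi$ consist of all the other functions from both constructions.

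(i) If $f$ is a polynomial, so is each $Q_\omega f$. By Lemma~\ref{lem:monomial}, each $b_\omega t^\mu=(b_\omega/R_{i(\mu)})M_\mu$ is a monomial in $\bmpsi$. Thus \eqref{eq:decomp} has the form \eqref{eq:rep} with polynomials $h_a$. The identity extends from $V\setminus X_J$ to $V$ by continuity. The same argument for the trivial homomorphism shows that every invariant polynomial is a polynomial in $\bmpsi$.

(ii) Let $P$ generate the invariant polynomials. By (i), it suffices to write $f=\sum_lP_l'\cdot(F_l\circ P)$ with equivariant polynomials $P_l'$ and smooth $F_l$. If $\chi$ is trivial, this is Schwarz's theorem. Otherwise, every polynomial invariant under $\ker\chi$ is the sum of an invariant and an equivariant one. So these polynomials are generated by $P$ and finitely many equivariant polynomials $P'=(P_l')_l$. Schwarz's theorem for $\ker\chi$ gives $f=H(P,P')$, and equivariance gives
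\begin{equation*}
f=\frac{H(P,P')-H(P,-P')}{2}=\sum_lP_l'\cdot\frac12\int_{-1}^1\frac{\partial H}{\partial P_l'}(P,tP')\,dt.
\end{equation*}
Each integral is a smooth $G$-invariant function, and hence is a smooth function of $P$.

(iii) Let $\varphi$ be a radial Schwartz function whose Fourier transform equals $1$ near the origin, and let $\varphi_\delta=\delta^{-D}\varphi(\cdot/\delta)$. Put $f_0=\varphi*f$ and $f_l=(\varphi_{2^{-l}}-\varphi_{2^{1-l}})*f$ for $l\geq1$. These functions are smooth and equivariant, and $f=\sum_lf_l$ uniformly. All moments of $\varphi_\delta-\varphi_{2\delta}$ vanish, so Taylor's formula gives
\begin{equation*}
|\partial^\alpha f_l|\leq C_\alpha\delta^{s-|\alpha|}\|f\|_{C^s}\quad\text{for all }\alpha,\qquad\text{where }\delta=2^{-l}.
\end{equation*}
It follows that $|\partial^\alpha Q_\omega f_l|\lesssim\delta^{s-m-|\alpha|}\|f\|_{C^s}$. Apply \eqref{eq:decomp} to $f_l$, apply Lemma~\ref{lem:lift} to each term, and recall that $b_\omega/R_i$ is a component of $\bmpsi$. We obtain \eqref{eq:rep} for $f_l$ on $K\setminus X_J$. We may take $K$ to be a closed ball, so that the identity extends to $K$ by continuity. After multiplication by a fixed cutoff equal to $1$ on $\bmpsi(K)$, the outer functions have $C^r$ norm
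\begin{equation*}
\lesssim\delta^{s-m-(k+1)r}\|f\|_{C^s}=2^{-l}\|f\|_{C^s}.
\end{equation*}
Summing over $l$ proves (iii).
\end{proof}

Theorem~\ref{thm:main} follows from this proof together with Proposition~\ref{prop:Sn} below, which gives the bound on $p$ and the cost of evaluation.

The proofs in \cite{CL,CCL,DG} only require the basis functions to separate orbits, and they define the outer function pointwise on the image. Separation does not suffice for differentiability. For example, $2nd+1$ functions separate the orbits of the alternating group, even with a Lipschitz inverse \cite{DLM}, whereas Proposition~\ref{prop:number} below requires $d^k$ basis functions when $n\geq2k$. In our construction the outer function is instead given by formulas on all of $\bR^q$.

\subsection{Validation of Assumption~\ref{asp}}\label{sec:valid}

This subsection proves the following statement.

\begin{proposition}\label{prop:valid}
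Assumption~\ref{asp} holds for every $G$, $\chi$, and $k$, with $p\leq(2D)^{m+1}$, with at most $2D^3(2D)^{2m-1}$ terms, and with at most $D^3$ different nonempty lists $(t_{\omega,i})_i$.
\end{proposition}

We need three lemmas. The first provides $D$ rules for choosing a point in an orbit, at least one of which is stable at any given point. For $S_n$ the rules sort along a direction, as in \cite{CL,ye,DLS}. In general they maximize an inner product with a template, as in max filtering \cite{CIMP}. The dimension count is of the kind used in \cite{DG}.

\begin{lemma}\label{lem:templates}
There are a set $\cT\subset G$, unit vectors $W_1,\dots,W_D\in V$, and $\kappa\in(0,1/8]$ such that the cones
\begin{equation*}
\Gamma_\ell(c)=\{y\in V:\langle y-\tau y,W_\ell\rangle\geq c\,|y-\tau y|,\ \forall~\tau\in\cT\}
\end{equation*}
have the following properties. Every orbit meets $\Gamma_\ell(8\kappa)$ for some $\ell$, and every orbit meets each $\Gamma_\ell(\kappa)$ in at most one point. For $S_n$ acting on $(\bR^d)^n$, one can take $\cT$ to be the set of transpositions and $W_\ell$ to be a positive multiple of $(\bfw_\ell,2\bfw_\ell,\dots,n\bfw_\ell)$ with $\bfw_\ell\in\bR^d$.
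\end{lemma}

\begin{proof}
Let $A_1,\dots,A_N:V\to\bR^{D'}$ be nonzero linear maps. We claim that there are unit vectors $\bfw_1,\dots,\bfw_D\in\bR^{D'}$ and $c>0$ such that for each $x$ some $\ell$ satisfies
\begin{equation}\label{eq:margin}
|\langle A_ix,\bfw_\ell\rangle|\geq c\,|A_ix|,\qquad\forall~i.
\end{equation}
Let $\Sigma$ be the closure of the set of tuples $(A_ix/|A_ix|)_i$, where $x$ ranges over the unit vectors outside all the kernels. It is a compact semialgebraic set of dimension at most $D-1$, since semialgebraic images and closures do not increase dimension \cite[Section 2.8]{BCR}. Consider the set of $(u,\bfw_1,\dots,\bfw_D)\in\Sigma\times(\bR^{D'})^D$ such that each $\bfw_\ell$ is orthogonal to some $u_i$. Its dimension is at most $D-1+D(D'-1)<DD'$. So we can choose nonzero $\bfw_\ell$ outside its projection, and normalize them. The continuous function $\max_\ell\min_i|\langle u_i,\bfw_\ell\rangle|$ then has a positive minimum $c$ on $\Sigma$. This proves \eqref{eq:margin} on a dense set of $x$, and hence for all $x$.

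For general $G$, take $\cT=G$ and $W_\ell=\bfw_\ell$, with the claim applied to the maps $\sigma-\sigma'$ for $\sigma\neq\sigma'$. If $\ell$ satisfies \eqref{eq:margin}, a maximizer of $\langle\cdot,W_\ell\rangle$ on the orbit of $x$ lies in $\Gamma_\ell(c)$. Any point of $\Gamma_\ell(\kappa)$ with $\kappa>0$ is the strict maximizer on its orbit.

For $S_n$, apply the claim to the maps $\bfx\mapsto\bfx_i-\bfx_j$. If $\tau$ transposes $i$ and $j$, then $|\bfx-\tau\bfx|=\sqrt2\,|\bfx_i-\bfx_j|$, and $\langle\bfx-\tau\bfx,W_\ell\rangle$ is a fixed positive multiple of $(i-j)\,\bfw_\ell^\top(\bfx_i-\bfx_j)$. So sorting the particles along a direction that satisfies \eqref{eq:margin} gives a point of $\Gamma_\ell(8\kappa)$, if $\kappa$ is small. In any point of $\Gamma_\ell(\kappa)$ the particles are sorted along $\bfw_\ell$, with ties only between equal particles. This determines the point within its orbit.
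\end{proof}

Let $\cL$ be the finite set of fixed subspaces $V^H$ of subgroups $H\subset G$. It is closed under intersection and under the action of $G$, and its least element is $L_0=V^G$. For $L\in\cL$, let $P_L$ be the orthogonal projection onto $L$, let $d_L(x)=|x-P_Lx|$, and let $G_L$ be the subgroup fixing $L$ pointwise. Let $\lev L$ be the largest length $j$ of a chain $L_0\subsetneq\dots\subsetneq L_j=L$ in $\cL$. We set
\begin{equation*}
J=\lev V,\qquad X_j=\bigcup_{\lev L<j}L,\qquad t_0=P_{L_0}.
\end{equation*}
For $S_n$, the subspaces of level $j$ correspond to the partitions of the particles into $j+1$ blocks, and $X_j$ is the set of configurations with at most $j$ distinct positions.

Since $\cL$ and $G$ are finite, linear algebra gives $C_0\geq1$ such that, for all $L,L'\in\cL$ and $\tau\in G$,
\begin{equation}\label{eq:C0}
d_{L\cap L'}\leq C_0(d_L+d_{L'}),\qquad d_{L\cap V^\tau}(y)\leq C_0|y-\tau y|\quad(y\in L).
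\end{equation}
Put $c_0=\kappa/(4C_0)$. Suppose that $\lev L=j\geq1$ and $\tau\notin G_L$. Then $L\cap V^\tau\subset X_j$, and hence
\begin{equation}\label{eq:move}
|P_Lx-\tau P_Lx|\geq\frac{\rho_j(P_Lx)}{C_0}\geq\frac{\rho_j(x)}{2C_0}\qquad\text{whenever }d_L(x)\leq\rho_j(x)/2.
\end{equation}

We define the scales $\lambda_j$ and cutoffs near the subspaces recursively, starting from $\lambda_1=d_{L_0}$ and $\zeta_{L_0}=\tilde\zeta_{L_0}=1$. Given $\lambda_j\asymp\rho_j$, choose $c_j\in(0,1/2]$ with $2c_j\lambda_j\leq c_0\rho_j$. For $\lev L=j$, define on $V\setminus X_j$
\begin{equation*}
\zeta_L=\theta\Big(\frac{d_L^2}{c_j^2\lambda_j^2}\Big),\qquad\tilde\zeta_L=\theta\Big(\frac{d_L^2}{2c_j^2\lambda_j^2}\Big),\qquad\zeta_j=\sum_{\lev L=j}\zeta_L.
\end{equation*}
If $j<J$, set
\begin{equation*}
\lambda_{j+1}=\sum_{\lev L=j}\zeta_Ld_L+(1-\zeta_j)\lambda_j.
\end{equation*}
By construction,
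\begin{equation}\label{eq:supports}
\zeta_L\neq0\ \Rightarrow\ \tilde\zeta_L=1,\qquad\tilde\zeta_L\neq0\ \Rightarrow\ d_L\leq\min\{\lambda_j,c_0\rho_j\},\qquad\zeta_L\neq1\ \Rightarrow\ d_L>c_j\lambda_j.
\end{equation}
For $\lev L\leq j$, we also define
\begin{equation*}
w_L^j=\zeta_L\prod_{\lev L<i\leq j}(1-\zeta_i),\qquad\text{so that}\qquad\sum_{\lev L\leq j}w_L^j=1.
\end{equation*}
This partition of unity selects the largest subspace of level at most $j$ that is close to $x$. It is in the spirit of the cluster decompositions used in $N$-body scattering theory \cite{graf}.

\begin{lemma}\label{lem:scales}
The following hold for $1\leq j\leq J$ and $x\notin X_j$.
\begin{itemize}
\item[(i)] The function $\lambda_j$ is invariant, $\lambda_j\in\cS_j^1$, $\lambda_j\asymp\rho_j$, and $\lambda_j\leq\lambda_{j-1}$ if $j\geq2$. For $\lev L\leq j$, the functions $\zeta_L$, $\tilde\zeta_L$, and $w_L^j$ lie in $\cS_j^0$.
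\item[(ii)] If $\lev L\leq\lev L'=j$ and $\tilde\zeta_L(x)\tilde\zeta_{L'}(x)\neq0$, then $L\subset L'$. In particular, at most one $\tilde\zeta_L(x)$ is nonzero at each level.
\item[(iii)] If $\lev L<j$ and $w_L^{j-1}(x)\neq0$, then $d_L(x)\leq C_1\lambda_j(x)$, where $C_1=(c_1\cdots c_J)^{-1}$.
\end{itemize}
\end{lemma}

\begin{proof}
We first prove (ii), which only uses \eqref{eq:supports} up to level $j$. Let $i=\lev L$. We may assume $i\geq1$. Both $d_L(x)$ and $d_{L'}(x)$ are at most $c_0\rho_i(x)$. If $L\not\subset L'$, then $L\cap L'\subset X_i$, and \eqref{eq:C0} gives $\rho_i(x)\leq2C_0c_0\rho_i(x)<\rho_i(x)$, a contradiction.

We prove (i) by induction. The claims on $\lambda_1$ are clear, and those on the cutoffs follow from those on $\lambda_1,\dots,\lambda_j$. By (ii), $\lambda_{j+1}$ is a convex combination of $\lambda_j$ and at most one $d_L\leq\lambda_j$. Since
\begin{equation*}
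\rho_{j+1}=\min\Big\{\rho_j,\ \min_{\lev L=j}d_L\Big\},
\end{equation*}
we get $\rho_{j+1}\lesssim\lambda_{j+1}\leq\lambda_j\lesssim\rho_j$. For each $L$ of level $j$, either $\zeta_L=1$ and $\lambda_{j+1}=d_L$, or $d_L>c_j\lambda_j\geq c_j\lambda_{j+1}$. Hence $\lambda_{j+1}\lesssim\rho_{j+1}$. On the support of $\zeta_L$ we have $\rho_{j+1}\leq d_L\leq\lambda_{j+1}$, so $d_L\asymp\rho_{j+1}$. As $|\partial^\alpha d_L|\lesssim d_L^{1-|\alpha|}$, this gives $\zeta_Ld_L\in\cS_{j+1}^1$. On the support of $1-\zeta_j$, every $d_L$ of level $j$ is at least $c_j\lambda_j$, so $\rho_{j+1}\asymp\rho_j$. This gives $(1-\zeta_j)\lambda_j\in\cS_{j+1}^1$. Invariance follows from $\zeta_{\sigma L}(\sigma x)=\zeta_L(x)$.

For (iii), let $i=\lev L$. Since $\zeta_L(x)\neq0$, we have $\lambda_{i+1}\geq d_L$ at $x$. For $i<l<j$ we have $\zeta_l(x)\neq1$, so \eqref{eq:supports} gives $\lambda_{l+1}\geq c_l\lambda_l$ at $x$. Combining these inequalities proves (iii).
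\end{proof}

For $L\subsetneq L'$ with $\lev L'=j$, define the following elements of $\cS_j^0$:
\begin{equation*}
\pi_{L,L'}=\zeta_{L'}\,w_L^{j-1},\qquad\tilde\pi_{L,L'}=\tilde\zeta_L\,\tilde\zeta_{L'}\,\theta\Big(\frac{d_L^2}{C_1^2\lambda_j^2}\Big).
\end{equation*}
By Lemma~\ref{lem:scales}, $\tilde\pi_{L,L'}=1$ wherever $\pi_{L,L'}\neq0$, and $d_L\lesssim\rho_j$ on the support of $\tilde\pi_{L,L'}$. Since $w_L^j=(1-\zeta_j)w_L^{j-1}$ for $\lev L<j$, induction on $j$ and Lemma~\ref{lem:scales}~(ii) give, for any numbers or vectors $(A_L)_{L\in\cL}$,
\begin{equation}\label{eq:telescope}
\sum_{\lev L\leq j}w_L^jA_L=A_{L_0}+\sum_{\substack{L\subsetneq L'\\ \lev L'\leq j}}\pi_{L,L'}\,(A_{L'}-A_L).
\end{equation}

Next we choose a point in the orbit of $P_Lx$. This choice does not see the scales finer than that of $L$. For $c>0$, let
\begin{equation*}
Z_\ell^c(y)=\prod_{\tau\in\cT,\ \tau y\neq y}\left(1-\theta\Big(\frac{\langle y-\tau y,W_\ell\rangle}{c\,|y-\tau y|}\Big)\right).
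\end{equation*}
This function equals $1$ on $\Gamma_\ell(2c)$ and vanishes outside $\Gamma_\ell(c)$. Let $\lev L=j\geq1$, and let $x\notin X_j$ satisfy $d_L(x)<\rho_j(x)/2$, as it does on the support of $\tilde\zeta_L$. By \eqref{eq:move}, the stabilizer of $y=\sigma P_Lx$ is exactly $G_{\sigma L}$, and $|y-\tau y|\gtrsim\rho_j(x)$ for every other $\tau$. So $Z_\ell^c(\sigma P_Lx)$ is a product over a fixed set of $\tau$. Each factor is a smooth function of $y-\tau y$ that is homogeneous of degree zero. Thus the product satisfies the estimates of $\cS_j^0$ on this region. For a quantity $A(\sigma)$ that depends only on the coset $\sigma G_L$, we define there
\begin{equation*}
[A(\sigma)]_{L,\ell}=\sum_{\sigma\in G/G_L}Z_\ell^\kappa(\sigma P_Lx)\,A(\sigma),\qquad
\Pi_{L,\ell}(x)=\frac{\sum_{\sigma\in G/G_L}Z_\ell^{4\kappa}(\sigma P_Lx)}{\sum_{\ell'=1}^D\sum_{\sigma\in G/G_L}Z_{\ell'}^{4\kappa}(\sigma P_Lx)}.
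\end{equation*}
By Lemma~\ref{lem:templates}, each sum over $\sigma$ has at most one nonzero summand, and the denominator is at least $1$. So the $\Pi_{L,\ell}$ satisfy the estimates of $\cS_j^0$, and $\sum_\ell\Pi_{L,\ell}=1$. The next lemma says that a choice that is stable at one scale is also the choice made at all coarser scales.

\begin{lemma}\label{lem:inherit}
Let $x\notin X_J$, let $\lev L'=j\geq1$, and suppose that $\zeta_{L'}(x)\Pi_{L',\ell}(x)\neq0$. Then there is $\sigma_0\in G$ such that $[A(\sigma)]_{M,\ell}=A(\sigma_0)$ at $x$ for every $M\in\cL$ with $1\leq\lev M\leq j$ and $\tilde\zeta_M(x)\neq0$.
\end{lemma}

\begin{proof}
Choose $\sigma_0$ with $y=\sigma_0P_{L'}x\in\Gamma_\ell(4\kappa)$, and let $y'=\sigma_0P_Mx$. It suffices to show that $y'\in\Gamma_\ell(2\kappa)$. Let $i=\lev M$. Since $M\subset L'$, we have $|y-y'|\leq d_M(x)\leq c_0\rho_i(x)$. If $\tau\in\cT$ moves $y'$, then $\rho_i(x)\leq2C_0|y'-\tau y'|$ by \eqref{eq:move}. Therefore
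\begin{align*}
\langle y'-\tau y',W_\ell\rangle&\geq4\kappa|y-\tau y|-2|y-y'|\geq4\kappa|y'-\tau y'|-4|y-y'|\\
&\geq(4\kappa-8C_0c_0)|y'-\tau y'|=2\kappa|y'-\tau y'|.\qedhere
\end{align*}
\end{proof}

We can now prove Proposition~\ref{prop:valid}. The proof subtracts Taylor polynomials along nested subspaces, a device familiar from the forest formula of renormalization theory \cite{zimmermann}.

\begin{proof}[Proof of Proposition~\ref{prop:valid}]
\emph{Step 1: Taylor expansion.} Let $f$ be smooth and equivariant, and set
\begin{equation*}
T_Lf(x)=\sum_{|\gamma|<m}\frac{\partial^\gamma f(P_Lx)}{\gamma!}(x-P_Lx)^\gamma.
\end{equation*}
Then $T_Vf=f$ and $T_{\sigma L}f(\sigma x)=\chi(\sigma)T_Lf(x)$. Since $\zeta_V=1$, the identity \eqref{eq:telescope} with $j=J$ gives
\begin{equation}\label{eq:ftelescope}
f=T_{L_0}f+\sum_{L\subsetneq L'}\pi_{L,L'}\,(T_{L'}f-T_Lf)\quad\text{on }V\setminus X_J.
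\end{equation}
For a pair $L\subsetneq L'$, write $u=P_{L'}x-P_Lx$ and $z=x-P_{L'}x$. Then $T_Lf(x)$ is the sum of $\partial^{\beta+\gamma}f(P_Lx)u^\beta z^\gamma/(\beta!\gamma!)$ over $|\beta|+|\gamma|<m$. Applying Taylor's formula to each coefficient $\partial^\gamma f(P_Lx+u)$ of $T_{L'}f(x)$, we obtain
\begin{equation}\label{eq:taylor}
T_{L'}f(x)-T_Lf(x)=\sum_{|\beta|+|\gamma|=m,\ \beta\neq0}Q_{\beta\gamma}(P_Lx,u)\,u^\beta z^\gamma,
\end{equation}
where
\begin{equation*}
Q_{\beta\gamma}(y,u)=\frac{|\beta|}{\beta!\,\gamma!}\int_0^1(1-t)^{|\beta|-1}\,\partial^{\beta+\gamma}f(y+tu)\,dt.
\end{equation*}
The functions $Q_{\beta\gamma}$ do not depend on $L$ or $L'$. This is why the number of subspaces, which may be exponential, will not enter the count.

\emph{Step 2: the data.} For $L\in\cL$, let $\cP_L$ be the space of polynomials $B$ on $L^\perp$ of degree less than $m$ with $B(\tau z)=\chi(\tau)B(z)$ for all $\tau\in G_L$. Let $E_j$ be the largest dimension of $\cP_L$ at level $j$, so that $E_j\leq(2D)^{m-1}$. For each $L$ of level $j$, fix a spanning list $B_{L,1},\dots,B_{L,E_j}$ of $\cP_L$ and numbers $\xi_{L,\gamma,a}$ such that
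\begin{equation}\label{eq:reynolds}
\frac1{|G_L|}\sum_{\tau\in G_L}\chi(\tau)(\tau z)^\gamma=\sum_{a=1}^{E_j}\xi_{L,\gamma,a}\,B_{L,a}(z),\qquad z\in L^\perp,\ |\gamma|<m.
\end{equation}
The equivariant basis functions are the polynomials $\phi_{0,a}(x)=B_{L_0,a}(x-P_{L_0}x)$, $a\leq E_0$, and
\begin{equation*}
\phi_{\ell,j,a}=R_j\sum_{\lev L'=j}\tilde\zeta_{L'}\,\big[\chi(\sigma)B_{\sigma L',a}(\sigma z/\lambda_j)\big]_{L',\ell},\qquad\ell\leq D,\ 1\leq j\leq J,\ a\leq E_j.
\end{equation*}
For a pair $L\subsetneq L'$ with $\lev L'=j$, we also write
\begin{equation*}
v=\sum_{\lev M<j}w_M^{j-1}(P_Lx-P_Mx).
\end{equation*}
Let $I=(\ell,i,j)$ range over the triples with $1\leq\ell\leq D$ and $0\leq i<j\leq J$, and let $\sum_I$ denote the sum over the pairs $L\subsetneq L'$ with $\lev L=i$ and $\lev L'=j$. For $(\beta,\gamma)$ as in \eqref{eq:taylor} and $a\leq E_j$, define
\begin{align*}
y_{\ell,j}&=\sum_{L\subsetneq L',\ \lev L'=j}\pi_{L,L'}\,[\sigma u]_{L',\ell},\\
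(v_I,u_I)&=\sum\nolimits_I\tilde\pi_{L,L'}\,[(\sigma v,\sigma u)]_{L',\ell},\\
b_{I,\beta,\gamma,a}&=\lambda_j^{|\gamma|-k-1}\sum\nolimits_I\pi_{L,L'}\,\Pi_{L',\ell}\,\big[\xi_{\sigma L',\gamma,a}\,(\sigma u)^\beta\big]_{L',\ell}.
\end{align*}
The expressions in brackets depend only on the coset $\sigma G_{L'}$. For $\phi_{\ell,j,a}$, this follows from the definition of $\cP_{\sigma L'}$. For the others it holds because $u\in L'$, and $v\in L'$ wherever $\tilde\zeta_{L'}\neq0$, by Lemma~\ref{lem:scales}~(ii). Replacing $(x,L,L',\sigma)$ by $(\tau x,\tau L,\tau L',\sigma\tau^{-1})$ shows that $\phi_{\ell,j,a}$ is equivariant and that the other functions are invariant.

The linear maps $z$, $u$, and $P_Lx-P_Mx$ are $O(\rho_j)$ on the supports of the cutoffs that multiply them. This follows from $|z|=d_{L'}$, $|u|\leq d_L$, $|P_Lx-P_Mx|\leq d_L+d_M$, and Lemma~\ref{lem:scales}. Hence
\begin{equation*}
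\phi_{\ell,j,a}\in\cS_j^{k+1},\qquad y_{\ell,j},\,v_I,\,u_I\in\cS_j^1,\qquad b_{I,\beta,\gamma,a}\in\cS_j^{m-k-1}=\cS_j^{2k+2}.
\end{equation*}
In particular, $\phi_{\ell,j,a}\in C^{k,1}(V)$ by Lemma~\ref{lem:extend}.

\emph{Step 3: the identity.} Fix $x\notin X_J$ and $I=(\ell,i,j)$. We claim that
\begin{multline}\label{eq:claim}
\sum\nolimits_I\pi_{L,L'}\,\Pi_{L',\ell}\,(T_{L'}f-T_Lf)\\
=\sum_{\beta,\gamma,a}\phi_{\ell,j,a}\,b_{I,\beta,\gamma,a}\,Q_{\beta\gamma}\big(t_0+y_{\ell,1}+\dots+y_{\ell,j-1}+v_I,\ u_I\big).
\end{multline}
If $\pi_{L,L'}\Pi_{L',\ell}$ vanishes at $x$ for all pairs in the sum, both sides are zero. Otherwise it is nonzero for exactly one pair $(L,L')$. This is also the only pair of these levels with $\tilde\pi_{L,L'}(x)\neq0$, and $\tilde\pi_{L,L'}(x)=\tilde\zeta_{L'}(x)=1$. Let $\sigma_0$ be given by Lemma~\ref{lem:inherit}. Then $(v_I,u_I)=(\sigma_0v,\sigma_0u)$ at $x$, and \eqref{eq:telescope} with $A_M=P_Mx$ gives
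\begin{equation*}
t_0+y_{\ell,1}+\dots+y_{\ell,j-1}=\sigma_0\sum_{\lev M<j}w_M^{j-1}P_Mx=\sigma_0P_Lx-\sigma_0v.
\end{equation*}
So the argument of $Q_{\beta\gamma}$ in \eqref{eq:claim} is $(\sigma_0P_Lx,\sigma_0u)$.

For $\tau\in G_{\sigma_0L'}$, apply \eqref{eq:taylor} to the pair $\sigma_0L\subsetneq\sigma_0L'$ at the point $\tau\sigma_0x$. Since $\tau$ fixes $\sigma_0P_Lx$ and $\sigma_0u$, we get
\begin{equation*}
T_{L'}f(x)-T_Lf(x)=\chi(\sigma_0)\sum_{\beta,\gamma}Q_{\beta\gamma}(\sigma_0P_Lx,\sigma_0u)\,(\sigma_0u)^\beta\,\chi(\tau)(\tau\sigma_0z)^\gamma.
\end{equation*}
Now average over $\tau$. By \eqref{eq:reynolds} at the point $\sigma_0z/\lambda_j$, the average of $\chi(\sigma_0)\chi(\tau)(\tau\sigma_0z)^\gamma$ is
\begin{equation*}
\lambda_j^{|\gamma|}\sum_a\xi_{\sigma_0L',\gamma,a}\,\chi(\sigma_0)B_{\sigma_0L',a}(\sigma_0z/\lambda_j)=\lambda_j^{|\gamma|-k-1}\sum_a\xi_{\sigma_0L',\gamma,a}\,\phi_{\ell,j,a}(x).
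\end{equation*}
Multiplying by $\pi_{L,L'}\Pi_{L',\ell}$ proves \eqref{eq:claim}. In the same way, averaging $T_{L_0}f(x)=\chi(\tau)T_{L_0}f(\tau x)$ over $\tau\in G$ gives
\begin{equation}\label{eq:level0}
T_{L_0}f=\sum_a\phi_{0,a}\sum_{|\gamma|<m}\frac{\xi_{L_0,\gamma,a}}{\gamma!}\,\partial^\gamma f(t_0).
\end{equation}

Since $\sum_\ell\Pi_{L',\ell}=1$, the identities \eqref{eq:ftelescope}, \eqref{eq:claim}, and \eqref{eq:level0} together give \eqref{eq:decomp}. There are $E_0$ terms of level $0$, coming from \eqref{eq:level0}. The other terms are $\omega=(I,\beta,\gamma,a)$, with the list
\begin{equation*}
t_{\omega,l}=(y_{\ell,l},0)\quad(1\leq l<j),\qquad t_{\omega,j}=(v_I,u_I).
\end{equation*}
For these terms, $Q_\omega f$ is $Q_{\beta\gamma}$ composed with a fixed linear map. So all the operators $Q_\omega$ have the properties in Assumption~\ref{asp}~(iii). The list depends only on $I$, which takes at most $D^3$ values, and there are at most $(2D)^m$ pairs $(\beta,\gamma)$. This gives the stated numbers of lists and terms. Finally,
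\begin{equation}\label{eq:p}
p=E_0+D(E_1+\dots+E_J)\leq(1+D^2)(2D)^{m-1}\leq(2D)^{m+1},
\end{equation}
which completes the proof.
\end{proof}

The next proposition supplies the remaining assertions of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:Sn}
Let $G=S_n$ act on $(\bR^d)^n$, let $\chi$ be the sign, and let $\cT$ be the set of transpositions. Then $p\leq n(11d)^m$, and $(\bmphi,\bmpsi)$ can be evaluated with $(nd)^{O(k)}$ operations.
\end{proposition}

\begin{proof}
Let $L$ correspond to a partition into $j+1$ blocks, and extend $B\in\cP_L$ to $V$ by composing it with the projection onto $L^\perp$. Then $B$ is anti-symmetric within each block, so each of its monomials omits at most one particle from each block. Hence $\cP_L\neq0$ forces $n-1-j\leq m-1$. At most $m$ levels satisfy this. For them, $\dim L^\perp=d(n-1-j)\leq d(m-1)$, and therefore
\begin{equation*}
E_j\leq\binom{(d+1)(m-1)}{m-1}\leq(2\mathrm{e}d)^{m-1}.
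\end{equation*}
By \eqref{eq:p} and $m\leq2^{m-1}$, we obtain $p\leq nd\,(4\mathrm{e}d)^{m-1}\leq n(11d)^m$.

For the cost, we must find the nonzero summands in the sums over $\cL$ and over $G/G_L$. Functions in $\cS_j^{k+1}$ vanish on $X_j$, so level $j$ needs to be computed only when $\bfx\notin X_j$. Suppose that $\lev L=j$ and $\tilde\zeta_L(\bfx)\neq0$. By \eqref{eq:supports}, particles in the same block are at distance at most $2c_0\rho_j$. By \eqref{eq:move}, particles in different blocks are at distance at least
\begin{equation*}
\frac{\rho_j}{2\sqrt2\,C_0}-2c_0\rho_j>2c_0\rho_j.
\end{equation*}
So the only candidate for $L$ is the partition obtained by deleting the $j$ longest edges from a minimum spanning tree of the particles. The only candidate for $\sigma G_L$ is found by sorting the centers of the blocks along $\bfw_\ell$. Each $Z_\ell^c$ has at most $n^2$ factors.

It remains to compute $B_{L,a}$ and $\xi_{L,\gamma,a}$ for a given $L$, for the sign and for the trivial homomorphism. Permutations act on the polynomials of degree less than $m$ by permuting at most $(2D)^{m-1}$ monomials. The average in \eqref{eq:reynolds} is therefore the orthogonal projection, in the monomial basis, onto the solutions of the linear equations $B\circ\tau=\chi(\tau)B$, where $\tau$ runs over the transpositions in $G_L$. A fixed Gaussian elimination procedure thus produces a basis of $\cP_L$, which we pad with zeros, and the coefficients $\xi_{L,\gamma,a}$, in $(nd)^{O(k)}$ operations. All other quantities are given by the formulas above.
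\end{proof}

\subsection{Optimality of the representation}\label{sec:optimal}

In this subsection, $\bmphi:(\bR^d)^n\to\bR^p$ is an arbitrary anti-symmetric map, $\bmpsi:(\bR^d)^n\to\bR^q$ is an arbitrary symmetric map, and $\Omega\subset\bR^d$ is a neighborhood of the origin. We consider representations
\begin{equation}\label{eq:general}
f(\bfx)=g(\bmpsi(\bfx),\bmphi(\bfx)),\qquad\forall~\bfx\in\Omega^n,
\end{equation}
in which $g$ need not be linear in $\bmphi$. This form includes \eqref{eq:rep} and the ansatz of \cite{CL}. It also includes basis functions that are invariant under even permutations, as in \cite{DLM}, since each of these is the sum of a symmetric and an anti-symmetric function.

\begin{proposition}\label{prop:number}
Let $\bmphi$ be $C^k$ with $k\geq1$, and let $\bmpsi$ be continuous. If every anti-symmetric polynomial has a representation \eqref{eq:general} with $g\in C^1$, then $p\geq d^{\min\{k,\lfloor n/2\rfloor\}}$.
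\end{proposition}

\begin{proof}
Let $j=\min\{k,\lfloor n/2\rfloor\}$. Choose $\bfx^0$ in the interior of $\Omega^n$ with $\bfx^0_{2i-1}=\bfx^0_{2i}$ for $i\leq j$ and with no other coincidences. For $\bfv=(\bfv_1,\dots,\bfv_j)\in(\bR^d)^j$, let $\bfx(\bfv)$ be obtained from $\bfx^0$ by moving particle $2i-1$ by $\bfv_i$ and particle $2i$ by $-\bfv_i$. If $F$ is anti-symmetric and $C^j$, then $F(\bfx(\bfv))$ is odd in each $\bfv_i$. Its Taylor polynomial of degree $j$ is therefore a multilinear form $\widehat F(\bfv_1,\dots,\bfv_j)$.

If $f$ satisfies \eqref{eq:general}, then anti-symmetry and $\bmphi(\bfx^0)=0$ give, as $\bfx\to\bfx^0$,
\begin{equation*}
f=\frac{g(\bmpsi,\bmphi)-g(\bmpsi,-\bmphi)}{2}=\big\langle\nabla_{\bmphi}g(\bmpsi(\bfx^0),0),\bmphi\big\rangle+o(|\bmphi|).
\end{equation*}
Since $\bmphi(\bfx(\bfv))=O(|\bfv|^j)$, the form $\widehat f$ lies in the span of $\widehat\phi_1,\dots,\widehat\phi_p$.

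It remains to show that the forms $\widehat f$ span the space of multilinear forms, which has dimension $d^j$. Given $\alpha_1,\dots,\alpha_j\in\{1,\dots,d\}$, let $F(\bfx)=\prod_{i\leq j}(x_{2i-1,\alpha_i}-x_{2i,\alpha_i})$. Let $B$ be a polynomial that equals $1$ at $\bfx^0$ and vanishes to order greater than $j$ at the other points of its orbit. The stabilizer of $\bfx^0$ has order $2^j$ and acts on $F$ by the sign. So $f(\bfx)=\sum_\sigma(-1)^\sigma(BF)(\sigma\bfx)$ equals $2^jF(\bfx)+O(|\bfx-\bfx^0|^{j+1})$, and $\widehat f=4^j\prod_{i\leq j}v_{i,\alpha_i}$.
\end{proof}

In particular, smooth basis functions must number at least $d^{\lfloor n/2\rfloor}$, even if $g$ is only required to be $C^1$. For fixed $d\geq2$, Theorem~\ref{thm:main} and Proposition~\ref{prop:number} show that the least possible $p$ is polynomial in $n$ exactly when $k=O(\log n)$. Taking $n=2k$ shows that the exponent $6k+9$ in Theorem~\ref{thm:group} cannot be replaced by a number smaller than $k$. We have not determined the best exponent. We also do not know whether $q$ can be bounded by $2^{O(k)}n^{O(1)}$ when $d$ is fixed.

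We finish with two counterexamples. Each applies to every choice of basis functions, however many there are.

\medskip
\paragraph{\textbf{Counterexample for a smaller loss of derivatives}}
Let $n\geq k+2$ and $r\geq1$, and let $\bmeta=(\bmpsi,\bmphi)$ be of class $C^{k,1}$. We construct a compactly supported anti-symmetric $f\in C^s$, with $s=(k+1)r-1$, that has no representation \eqref{eq:general} with $g\in C^r$. Thus the number of derivatives required in Theorem~\ref{thm:main}~(iii) is optimal up to the additive constant $3k+4$.

Let $N$ be the dimension of the space of polynomials of degree less than $r$ on $\bR^{p+q}$. For $N+1$ distinct small values of $c$, the polynomial $(z-1)\cdots(z-n)+c$ has $n$ distinct real roots. Multiplying the roots by a fixed unit vector $\bfe\in\bR^d$ gives collision-free configurations $\bfx^{(0)},\dots,\bfx^{(N)}$ in distinct orbits. The elementary symmetric functions of the roots of degrees $1,\dots,n-1$ are the same for all of them.

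Consider the Taylor polynomial of degree $k$ of $\bmeta(z_1\bfe,\dots,z_n\bfe)$ at $z=0$. Its symmetric components are polynomials in those elementary symmetric functions. Its anti-symmetric components vanish, because $k<n(n-1)/2$. Hence
\begin{equation*}
|\bmeta(t\bfx^{(i)})-\bmeta(t\bfx^{(0)})|=O(t^{k+1}),\qquad t\to0+.
\end{equation*}
For each $t$, choose numbers $a_i(t)$ with $\sum_i|a_i(t)|=1$ such that $\sum_ia_i(t)P(\bmeta(t\bfx^{(i)}))=0$ for all polynomials $P$ of degree less than $r$. If $f=g\circ\bmeta$ near the origin with $g\in C^r$, then Taylor expansion of $g$ at $\bmeta(t\bfx^{(0)})$ gives
\begin{equation}\label{eq:small}
\sum_ia_i(t)f(t\bfx^{(i)})=O(t^{(k+1)r})=O(t^{s+1}).
\end{equation}
Let $F_0,\dots,F_N$ be smooth anti-symmetric functions, supported in a compact set that avoids the origin, with $F_i(\bfx^{(l)})=\delta_{il}$. Choose a geometric sequence $t_\nu\to0$ such that the dilates of this set by the $t_\nu$ are disjoint. The series
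\begin{equation*}
f(\bfx)=\sum_\nu t_\nu^{s+1/2}\sum_i\sign(a_i(t_\nu))\,F_i(\bfx/t_\nu)
\end{equation*}
converges in $C^s$. For this $f$, the left-hand side of \eqref{eq:small} equals $t_\nu^{s+1/2}$ at $t=t_\nu$, so \eqref{eq:small} fails.

\medskip
\paragraph{\textbf{Counterexample for purely anti-symmetric basis functions}}
Let $\bmphi$ be $C^1$, and suppose that $f=g\circ\bmphi$ on $\Omega^n$ with $g$ differentiable at $0$. On the set $Y$ of interior points of $\Omega^n$ with $\bfx_1=\bfx_2$, we have $\bmphi=0$, and hence
\begin{equation*}
\frac{\partial f}{\partial x_{1,1}}=\Big\langle\nabla g(0),\frac{\partial\bmphi}{\partial x_{1,1}}\Big\rangle.
\end{equation*}
So the restriction of $\partial f/\partial x_{1,1}$ to $Y$ lies in a fixed space of dimension at most $p$. For the anti-symmetric polynomials
\begin{equation*}
f_l(\bfx)=(x_{1,1}+\dots+x_{n,1})^l\prod_{i<j}(x_{j,1}-x_{i,1}),\qquad l=0,1,\dots,p,
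\end{equation*}
these restrictions are linearly independent. At least one $f_l$ therefore has no such representation. The loss of differentiability observed in \cite{CL} thus occurs for every $C^1$ choice of anti-symmetric basis functions, and the symmetric basis functions in \eqref{eq:rep} cannot be omitted.

\end{document}
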